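# How many routings can replace dynamic routing in a directed network

Claude

*Autonomous unpublished manuscript*

**Abstract**—A traffic demand polytope can be cut into parts, each served by its own static routing under one common capacity reservation. We determine what this achieves in the worst case in directed networks. With at most $k$ commodities and $m$ arcs, where $m\ge4k$, the factor by which capacities must grow when $K$ routings replace dynamic routing is

$$1+\min\left\{\sqrt k,\ \sqrt{\frac{k\ln m}{\ln 2K}},\ \frac{k}{\ln 2K}\right\},$$

up to a factor $O(\ln^{3/2}k)$. The upper bound is attained by successive hyperplane cuts, and the lower bound holds for any rule that selects the routing. If we limit instead the number $d$ of hyperplane tests applied to a traffic matrix, the factor is $\Theta(1+\min\{\sqrt k,k/d\})$. Parallel hyperplanes, in any number and any direction, improve the worst case of a single routing by at most a constant factor.

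## I. INTRODUCTION

In the polyhedral model of Ben-Ameur and Kerivin [1], a network must carry every traffic matrix of a given polytope. Robust stable routing, also called static or oblivious routing, splits each demand over its paths in fixed proportions. Dynamic routing chooses new proportions for every matrix. It needs less capacity, but it is hard both to operate and to optimize [2].

The gap between these extremes is known. In undirected networks with $n$ nodes it is $O(\log n)$ [3]. In directed networks with $k$ commodities it can be $\Omega(\sqrt k)$ [4] and $\Omega(n)$ [5]. Al-Najjar, Ben-Ameur and Leguay [6] proved the matching bound $O(\sqrt k)$.

Ben-Ameur [7] proposed to narrow the gap by partitioning the polytope and giving each part its own routing. Żotkiewicz and Ben-Ameur [8], [9] developed algorithms that position a hyperplane of prescribed direction when both sides share a reservation vector. They observed that parallel hyperplanes can be treated similarly, and left open the choice of many hyperplanes with free directions. Schemes with two routings were also studied in [10], [11], and schemes with many routing regions in [12].

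In robust optimization the same idea is called finite adaptability [13]. El Housni and Goyal [14] showed, for linear programs with uncertain constraint coefficients, that polynomially many static pieces may be hardly better than one. Kurtz [15] bounded the number of policies sufficient for optimality in other classes of problems.

These works leave open how fast the gap closes as a directed network is given more routings or more hyperplanes. To our knowledge, the best general ratio for a limited number of routings has been the single-routing bound of [6], with no lower bound for many routings. Writing $b=\ln 2K$, we prove the following.

1. For $m\ge4k$, the worst-case congestion ratio of $K$ routings is $1+\min\{\sqrt k,\sqrt{k\ln m/b},k/b\}$, up to a factor $O(\ln^{3/2}k)$ (Theorem 7.1).
2. The size of the network matters, although it plays no role in the bound for one routing. In networks of size polynomial in $k$ the ratio decays as $\sqrt{k/b}$, up to a factor $O(\sqrt{\ln k})$. In networks of unrestricted size it remains $\Omega(\sqrt k/\ln k)$ for all $b\le\sqrt k$, and it is $\Theta(1+k/b)$ for $b\ge k^{1/2+\delta}$ with fixed $\delta>0$ (Theorem 7.2).
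3. With $d$ adaptive hyperplane tests the ratio is $\Theta(1+\min\{\sqrt k,k/d\})$, both for congestion and for linear reservation cost. The lower bound persists when each test returns the exact value of its linear form (Theorem 7.3).

Sections II and III define the problems. Section IV constructs the partitions. Sections V and VI give lower bounds in small and in large networks. Section VII combines the bounds, and Section VIII concludes.

## II. NOTATION AND PROBLEM FORMULATIONS

### A. Routings and reservations

A network is a directed graph $G=(V,A)$ with $n$ nodes, $m$ arcs and capacities $c_a>0$, together with $k$ commodities. A commodity is an ordered pair of distinct nodes joined by a directed path. We use the following notation.

- $t\in\mathbb R_+^k$: a traffic matrix, where $t_i$ is the demand of commodity $i$.
- $x$: a routing, that is, a probability distribution on the acyclic paths of each commodity.
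- $x_{ia}$: the proportion of commodity $i$ that crosses arc $a$.
- $f\in\mathbb R_+^A$: a reservation vector.
- $z(S)=\sum_{i\in S}z_i$, for any vector $z$ and index set $S$.

A routing $x$ *carries $t$ within $f$* if

$$\sum_i t_ix_{ia}\le f_a\qquad\forall a\in A. \tag{1}$$

A matrix is *routable* if some routing carries it within $c$. The set of routable matrices is convex and closed under decreasing demands. An *instance* is a network together with a polytope $D$ of routable matrices. Thus the capacities are normalized so that dynamic routing fits in $c$.

### B. Congestion and cost

A *scheme* assigns a routing $x(t)$ to each $t\in D$. It *fits in $f$* if $x(t)$ carries $t$ within $f$ for every $t\in D$. The vector $f$ is common to all matrices, as in the Identical-Reservation-Problem of [8]. A scheme has *congestion* at most $\rho$ if it fits in $\rho c$.

In the cost version, unit costs $w_a\ge0$ are given, reservations have no upper limit, and the objective is $\sum_aw_af_a$. Let $f^*$ be a cheapest reservation for dynamic routing. Set $c=f^*$, delete the arcs of capacity zero, and delete the commodities left without a path, whose demands vanish on $D$. A scheme of congestion $\rho$ now costs at most $\rho$ times the dynamic optimum. Hence all our upper bounds also hold for cost.

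The lower bounds of Section V hold for both objectives. Those of Section VI concern congestion only. All constants in asymptotic notation are absolute unless stated otherwise.

## III. PARTITIONING PROBLEMS

A *hyperplane partition* is a binary tree. Each internal node holds a test "$\alpha\cdot t\ge\beta$?", and each leaf holds a routing. The matrices of $D$ that reach a leaf form a convex *cell*. A test with only one possible outcome on the matrices that reach it is omitted, so every cell is nonempty. The partitions of [8] are trees with one test.

### A. The number of routings is limited

Let $\rho(k,m,K)$ be the supremum, over instances with at most $k$ commodities and $m$ arcs, of the least congestion of a scheme that uses at most $K$ different routings. The selection rule is arbitrary, so hyperplane partitions with at most $K$ cells are a special case. We write $m=\infty$ when the size of the network is unrestricted.

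### B. The number of tests is limited

Let $\tau(k,d)$ be the supremum, over instances with at most $k$ commodities, of the least congestion of a hyperplane partition of depth at most $d$. This models a limit on the measurements made before a routing is selected.

A network with one arc shows that both quantities are at least 1.

## IV. PARTITIONING ALGORITHMS

Both algorithms work in stages. A stage fixes the routing of some commodities and passes the others on, and the congestions of the stages add up. The constructions depend only on the network and serve all routable matrices.

### A. A reference routing

We use a proportionally fair allocation, in the sense of [16], under two different limits. Each commodity alone must respect $c$, while all commodities together may use $Rc$.

**Lemma 4.1:** Let $I$ be a nonempty set of commodities and let $R\ge1$. There are numbers $v_i>0$, $i\in I$, and a routing $x$ of $I$ such that $y_{ia}=v_ix_{ia}/c_a$ satisfies

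$$y_{ia}\le1,\qquad \sum_{i\in I}y_{ia}\le R\qquad\forall a\in A, \tag{2}$$

and, for every routable $t$, the numbers $z_i=t_i/v_i$ satisfy

$$z(S)\le|S|+\frac{|I|-|S|}{R}\qquad\forall S\subseteq I. \tag{3}$$

*Proof:* Let $P\subseteq\mathbb R_+^I$ consist of the vectors $v$ for which there are flows of values $v_i$, each within $c$ and jointly within $Rc$. This set is convex and compact, and it contains a positive vector. Let $v$ maximize $\sum_i\ln v_i$ on $P$, and normalize its flows to obtain $x$. Then (2) holds. The first-order optimality condition is

$$\sum_{i\in I}v'_i/v_i\le|I|\qquad\forall v'\in P.$$

Put $v'_i=t_i$ for $i\in S$ and $v'_i=(1-1/R)v_i$ otherwise. The first group can be routed jointly within $c$. The second can be routed jointly within $(R-1)c$, with each of its flows within $c$. So $v'\in P$, and $z(S)+(1-1/R)(|I|-|S|)\le|I|$. This is (3). ∎

We call $x$ the *reference routing* of $(I,R)$. Under it, a set $J\subseteq I$ puts the load $c_a\sum_{i\in J}z_iy_{ia}$ on arc $a$. As a first consequence we recover the bound of [6].

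**Corollary 4.2:** One routing achieves congestion at most $2\sqrt k$.

*Proof:* Take all commodities and $R=\sqrt k$. By (2), and by (3) with $S=\{i:z_i>1\}$, we have $\sum_iz_iy_{ia}\le R+z(S)-|S|\le R+k/R$. ∎

The last stage of both algorithms is the following.

**Lemma 4.3:** A set $I$ of commodities can be served with congestion at most 2 using at most $2|I|$ tests.

*Proof:* Apply Lemma 4.1 with $R=1$. Then $v$ is routable and $z(I)\le|I|$. Find each $\lfloor z_i\rfloor$ by testing $z_i\ge1,z_i\ge2,\dots$ until the answer is negative. This takes at most $|I|+z(I)\le2|I|$ tests.

The matrix $(\lfloor z_i\rfloor v_i)_{i\in I}$ is dominated by $t$, so it is routable. Its sum with $v$ can therefore be carried within $2c$. This sum depends only on the answers and dominates $t$ on $I$, so we use a routing that carries it within $2c$. ∎

### B. Block search

The first algorithm tests the weighted traffic of blocks of commodities and passes on the blocks where it is large.

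**Proposition 4.4:** For every integer $d\ge1$, every instance has a hyperplane partition of depth at most $d$ and congestion at most $8\max\{1,10k/d\}$.

*Proof:* Let $r\ge0$ be the least integer with $5k/2^r\le d$, so that $2^r\le\max\{1,10k/d\}$. Let $I_0$ contain all commodities. In stage $j=0,\dots,r$, put $B_j=2^{r-j}$ and take the reference routing of $(I_j,1)$. By (3), $z(I_j)\le|I_j|$.

If $|I_j|\le4B_j$, use this routing for all of $I_j$ and stop. Otherwise divide $I_j$ into $\lceil|I_j|/B_j\rceil\le2|I_j|/B_j$ blocks of size at most $B_j$, and test $z(S)\ge4B_j$ for each block $S$. The blocks with a negative answer use the reference routing. The others form $I_{j+1}$. There are at most $|I_j|/(4B_j)$ of them, so $|I_{j+1}|\le|I_j|/4$.

Every commodity routed in stage $j$ has $z_i\le4B_j$, so by (2) the stage has congestion at most $4B_j$. Serve $I_{r+1}$ by Lemma 4.3. The total congestion is at most $4(2^{r+1}-1)+2\le8\cdot2^r$. The number of tests is at most

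$$\sum_{j=0}^r\frac{2k\,4^{-j}}{2^{r-j}}+\frac{2k}{4^{r+1}}\le\frac{5k}{2^r}\le d.\qquad∎$$

### C. Arc search

Block search achieves congestion $O(R)$ with $2^{O(k/R)}$ cells. The second algorithm reduces the exponent by almost another factor $R$. It uses the fact that naming one overloaded arc identifies a large amount of excess traffic.

For the reference routing of $(I,R)$, a *candidate* is a pair $(a,\theta)$ with $\theta=y_{ia}>0$ for some $i\in I$. There are at most $mk$ candidates.

**Algorithm 1** Arc-Search$(I,R)$

1. Take the reference routing of $(I,R)$ and set $J=I$.
2. Scan the candidates in a fixed order. For each one, put $S(a,\theta)=\{i\in J:y_{ia}\ge\theta\}$ and test $z(S(a,\theta))\ge2|S(a,\theta)|+R$.
3. At the first positive answer, remove $S(a,\theta)$ from $J$ and restart step 2.
4. When a whole scan is negative, use the reference routing for $J$ and pass on $I\setminus J$.

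**Lemma 4.5:** On routable matrices, Algorithm 1 has at most $(mk+1)^{|I|/R^2}$ possible sequences of answers. It passes on at most $|I|/R$ commodities and serves the others with congestion at most $3R$.

*Proof:* Suppose $q$ sets have been removed, and let $Z$ be their union. The sets are disjoint, so the positive answers and (3) give

$$2|Z|+qR\le z(Z)\le|Z|+|I|/R.$$

Hence $|Z|\le|I|/R$ and $q\le|I|/R^2$. The ordered list of successful candidates determines all the answers, which gives the count.

At termination, each $S(a,\theta)$ with $0<\theta\le1$ is empty or was tested in the last scan. By (2),

$$\sum_{i\in J}z_iy_{ia}=\int_0^1z(S(a,\theta))\,d\theta\le\int_0^1\bigl(2|S(a,\theta)|+R\bigr)\,d\theta\le3R.\qquad∎$$

**Proposition 4.6:** For every $R\ge1$, every instance has a hyperplane partition with at most $(mk+1)^{4k/R^2}$ cells and congestion at most $6R+2$.

*Proof:* Run Algorithm 1 on all commodities, and run it again on those passed on. At most $k/R^2$ commodities remain, and Lemma 4.3 serves them. The number of cells is at most $(mk+1)^{2k/R^2}\,4^{k/R^2}\le(mk+1)^{4k/R^2}$. ∎

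## V. LOWER BOUNDS IN SMALL NETWORKS

We use a complete bipartite graph with a shared bypass, as in the single-routing bound of [5]. Fix an integer $\nu\ge1$ and a real $\rho>0$, and put

$$k=\nu^2,\qquad M=\frac{k}{12\rho},\qquad H=24\rho.$$

There are $\nu$ sources, $\nu$ sinks and two further nodes $o,o'$. Each source–sink pair is a commodity and has a *direct* arc of capacity 2 and cost 1. The arc $(o,o')$ has capacity $M$ and cost $k/M$. Arcs of capacity $M$ and cost 0 lead from every source to $o$ and from $o'$ to every sink. The network has $2\nu+2$ nodes and at most $4k$ arcs, and each commodity has exactly two paths. Let

$$D=\Bigl\{u+u':\ u\in[0,2]^k,\ u'\ge0,\ \sum_iu'_i\le M\Bigr\}.$$

Sending $u$ directly and $u'$ through $(o,o')$ shows that $D$ is routable. The reservation $c$ costs $3k$.

Call a scheme *$\rho$-cheap* if it fits in some $f$ of cost at most $3\rho k$. Every scheme of congestion at most $\rho$ is $\rho$-cheap. So is every scheme that costs at most $\rho$ times the dynamic optimum. Let $\mathbf 1\in D$ be the matrix with all demands equal to 1.

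**Lemma 5.1:** Suppose that $f$ costs at most $3\rho k$ and that $x$ carries $\mathbf 1$ within $f$. There is a set $Q(x)$ of at least $k/4$ commodities such that every matrix carried by $x$ within $f$ has $t_i<H$ for all $i\in Q(x)$.

*Proof:* The reservation on $(o,o')$ is at most $3\rho M=k/4$. Thus at most $k/2$ commodities send more than half of their traffic through it. At most $k/4$ direct arcs have a reservation of $12\rho$ or more. Each remaining commodity sends at least half of its traffic over an arc with reservation below $12\rho=H/2$. ∎

**Proposition 5.2:** A $\rho$-cheap scheme uses at least $(4/3)^{\lfloor k/(288\rho^2)\rfloor}$ routings.

*Proof:* Put $s=\lfloor M/H\rfloor=\lfloor k/(288\rho^2)\rfloor$. Draw $s$ commodities independently and uniformly. Give demand $1+H$ to those drawn and demand 1 to the others. This matrix belongs to $D$. A routing $x$ can carry it within $f$ only if $x$ carries $\mathbf 1$ within $f$ and all the draws avoid $Q(x)$. For a fixed $x$ this has probability at most $(3/4)^s$. ∎

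The next bound applies to schemes more powerful than trees of depth $d$. A scheme *uses $d$ measurements* if it reads the exact values of at most $d$ linear forms of $t$, each form being determined by the earlier values, and then selects a routing from these values. It may use infinitely many routings.

**Proposition 5.3:** If $288\rho^2\le k$, then a $\rho$-cheap scheme that uses $d$ measurements has $d>k/(96\rho)$.

*Proof:* Let $E\subseteq\mathbb R^k$ be the span of the forms read on input $\mathbf 1$, and let $x$ be the routing selected. The scheme selects $x$ for every $t\in D$ such that $t-\mathbf 1$ is orthogonal to $E$.

We use the standard Auerbach basis of $E$. Among bases consisting of vectors of unit $\ell_1$ norm, take one, $(\alpha^j)_j$, of largest absolute determinant. By Cramer's rule, the coordinates of any $\alpha\in E$ in this basis have absolute value at most $\|\alpha\|_1$. With $\sigma_i=\sum_j|\alpha_i^j|$ we obtain

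$$|\alpha_i|\le\sigma_i\|\alpha\|_1\quad\forall\alpha\in E,\qquad\sum_i\sigma_i=\dim E\le d.$$

Suppose $\sigma_i\le1/H$ for some $i\in Q(x)$. By the Hahn–Banach theorem there is $g\in\mathbb R^k$ with $\|g\|_\infty\le1/H$ and $g\cdot\alpha=\alpha_i$ for all $\alpha\in E$. Put $t=(\mathbf 1-Hg)+He_i$, where $e_i$ is the $i$th unit vector. Since $H\le M$, we have $t\in D$. Moreover $t-\mathbf 1$ is orthogonal to $E$ and $t_i\ge H$, which contradicts Lemma 5.1.

Therefore $d\ge\sum_{i\in Q(x)}\sigma_i>k/(4H)=k/(96\rho)$. ∎

## VI. LOWER BOUNDS IN LARGE NETWORKS

The exponent in Proposition 4.6 contains a factor $\ln(mk+1)$ that is absent from Proposition 5.2. We now show that the dependence on $m$ is real. The main step is a lemma on set families, which we will apply to the traffic patterns carried by one routing.

### A. Families closed under taking subsets

For a finite set $Y$, let $Y_p$ be the random subset containing each element independently with probability $p$. For a tuple $\pi$, let $[\pi]$ be the set of its entries. For $1\le h\le s$ put

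$$\Lambda(h,s)=25+\frac{\ln 2h}{\ln(2s/h)}.$$

**Lemma 6.1:** Let $1\le h\le s\le|\Omega|$ be integers and $p=s/|\Omega|$. Let $\mathcal F$ be a family of subsets of $\Omega$, closed under taking subsets, with $\Pr(\Omega_p\in\mathcal F)\ge e^{-s/16}$. There are a set $X\subseteq\Omega$ with $|X|\le|\Omega|/4$ and a function $L:\Omega^h\to\mathbb R_+$ such that:

(i) for every $\pi\in\Omega^h$ and all weights $\mu\in\mathbb R_+^\Omega$, some $U\in\mathcal F$ satisfies $\mu([\pi]\setminus X)\le(1+L(\pi))\,\mu(U)$;

(ii) the average of $1+L(\pi)$ over $\Omega^h$ is at most $\Lambda(h,s)$.

The proof is a container argument. The idea of classifying elements by their conditional probability of belonging to a random member of $\mathcal F$ comes from Campos and Samotij [17]. Here we combine it with an extremal choice of $X$, which makes the number of discarded elements proportional to the number of selected ones.

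*Proof:* For disjoint sets $U,Y\subseteq\Omega$ let $Z(U,Y)=\Pr(U\cup Y_p\in\mathcal F)$. This is nonincreasing in both arguments.

*Choice of $X$.* Let $X$ maximize $Z(\emptyset,\Omega\setminus X)\,e^{-p|X|/4}$. Comparison with the empty set shows that the maximum is at least $e^{-s/16}$. Hence $|X|\le s/(4p)=|\Omega|/4$. Put $Y_0=\Omega\setminus X$ and $Z_0=Z(\emptyset,Y_0)>0$.

*A selection process.* A state is a partition $(U,N,Y)$ of $Y_0$ into selected, discarded and available elements. Initially all elements are available. Call $\omega\in Y$ *blocked* if

$$Z(U+\omega,Y-\omega)<\tfrac12Z(U,Y-\omega).$$

To *clean* a state, repeatedly discard the first blocked element, in a fixed order of $\Omega$, until none is blocked. The process cleans the initial state, and then alternates between selecting an available element and cleaning.

We have

$$Z(U,Y)=p\,Z(U+\omega,Y-\omega)+(1-p)\,Z(U,Y-\omega).$$

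Thus discarding a blocked element multiplies $Z$ by at least $(1-p/2)^{-1}\ge e^{p/2}$. A selected element is not blocked, and $Z(U,Y-\omega)\ge Z(U,Y)$, so a selection multiplies $Z$ by at least $1/2$. In every state reached, therefore,

$$Z_0\,2^{-|U|}e^{p|N|/2}\le Z(U,Y)\le Z(\emptyset,Y)\le Z_0\,e^{p(|U|+|N|)/4}.$$

The last inequality compares the maximizer $X$ with $X\cup U\cup N$. Since $Z(U,Y)>0$ and $\ln2+p/4<1$, we conclude that

$$U\in\mathcal F,\qquad|N|\le4|U|/p. \tag{4}$$

In particular, the initial cleaning discards nothing.

Let $N(\omega_1,\dots,\omega_j)$ be the discarded set after selecting $\omega_1,\dots,\omega_j$ in this order and cleaning. If these selections are impossible, let it be empty. It depends only on the sequence, contains none of its terms, and has at most $4j/p$ elements. Define

$$L(\pi)=\max\ \frac1j\,\bigl|\{i:\pi_i\in N(\pi_{i_1},\dots,\pi_{i_j})\}\bigr|,$$

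where the maximum is over all nonempty sequences $i_1,\dots,i_j$ of distinct positions.

*Proof of (i).* Always select an available element of $[\pi]$ of largest weight, until none is left. Let $\mu_1\ge\dots\ge\mu_r$ be the selected weights, and put $\mu_{r+1}=0$. Let $n_j$ count the elements of $[\pi]$ discarded by the end of the cleaning that follows selection $j$. Then $n_0=0$ and $n_j\le jL(\pi)$.

An element discarded in that cleaning was available at selection $j$, so its weight is at most $\mu_j$. The discarded weight in $[\pi]$ is therefore at most

$$\sum_{j=1}^r\mu_j(n_j-n_{j-1})=\sum_{j=1}^r(\mu_j-\mu_{j+1})\,n_j\le L(\pi)\sum_{j=1}^r\mu_j.$$

Every element of $[\pi]\setminus X$ ends up selected or discarded, and the selected set belongs to $\mathcal F$ by (4).

*Proof of (ii).* Let $\pi$ be uniform and let $u\ge22>8e$ be an integer. Fix a sequence of $j$ distinct positions and condition on their entries. The other entries fall in the corresponding set $N$ independently, each with probability at most $4j/s$. The probability that at least $uj$ of them do so is at most

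$$\binom h{uj}\Bigl(\frac{4j}s\Bigr)^{uj}\le\Bigl(\frac{4eh}{us}\Bigr)^{uj}\le\Bigl(\frac h{2s}\Bigr)^{uj}.$$

Put $u_0=\max\{22,\lceil\ln 2h/\ln(2s/h)\rceil\}$. For $u\ge u_0$ we have $h\,(h/(2s))^u\le2^{u_0-u-1}$. There are at most $h^j$ sequences of length $j$, so

$$\Pr(L\ge u)\le\sum_{j\ge1}2^{(u_0-u-1)j}\le2^{u_0-u}.$$

The average of $L$ is thus at most $u_0+2$, and $u_0+3\le\Lambda(h,s)$. ∎

### B. A network with one sink

Fix integers $\ell\ge1$ and $1\le h\le s$. Take $32hs$ disjoint grids of $\ell\times\ell$ points. Every point is the source of one commodity, and all commodities have the same sink. The rows and columns of the grids are called *lines*. When $\ell=1$, the row and the column of a grid count as different lines. If $\Omega$ is the set of lines and $k_0$ the number of commodities, then

$$|\Omega|=64\ell hs,\qquad k_0=32\ell^2hs=\ell|\Omega|/2.$$

For each $\pi\in\Omega^h$ create a *relay* node. It receives an arc of capacity 1 from every point on a line of $[\pi]$. It has one *exit* arc to the sink, of capacity

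$$\gamma=\frac{2|\Omega|}{h\,|\Omega|^h}.$$

There are no other arcs, so their number is at most $(\ell h+1)|\Omega|^h$. For $h=1$, each grid is a bipartite variant of the example in [4].

Call $T\subseteq\Omega$ *admissible* if $|T|\le2s$ and $T$ contains at most one line of each grid. Let $t^T$ have demand 1 at the points on the lines of $T$, and 0 elsewhere. Let $D$ be the convex hull of the matrices $t^T$ with $T$ admissible.

**Lemma 6.2:** Every matrix of $D$ is routable.

*Proof:* By convexity it suffices to route $t^T$. For a point $i$ on a line of $T$, let $\omega(i)$ be the other line through $i$. These lines are distinct, and they form a set $T'$ of size at most $2s\ell=|\Omega|/(32h)$.

Assign to $i$ the relays that have exactly one entry in $T'$, that entry being $\omega(i)$. Different points receive disjoint sets of relays. The fraction of all relays assigned to $i$ is at least

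$$\frac h{|\Omega|}\Bigl(1-\frac1{32h}\Bigr)^{h-1}\ge\frac h{2|\Omega|}.$$

Their exit arcs have total capacity at least 1, so commodity $i$ can be split evenly among them. ∎

**Lemma 6.3:** For $p=s/|\Omega|$, the set $\Omega_p$ is admissible with probability at least $\frac12e^{-s/32}$.

*Proof:* We have $2\ell p=1/(32h)$. A given grid contributes two or more lines with probability at most $\frac12(32h)^{-2}$. The grids are independent, and $1-\xi\ge e^{-2\xi}$ for $0\le\xi\le\frac12$. So with probability at least $e^{-s/(32h)}\ge e^{-s/32}$, no grid does so.

Conditionally on this event, each grid contributes a line with probability $2\ell p/(1-p+2\ell p)\le2\ell p$. The conditional mean of $|\Omega_p|$ is then at most $s$. By Markov's inequality, $|\Omega_p|\le2s$ with conditional probability at least $1/2$. ∎

**Proposition 6.4:** If $s\ge32\ln 2K$, every scheme for this instance with at most $K$ routings has congestion at least $\ell h/(8\Lambda(h,s))$.

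*Proof:* Let the scheme have congestion $\rho$. By Lemma 6.3, one of its routings, $x$, carries $t^{\Omega_p}$ within $\rho c$ with probability at least $e^{-s/32}/(2K)\ge e^{-s/16}$.

For each arc from a point $i$ to a relay $\pi$, choose one line of $[\pi]$ through $i$. Charge to that line the proportion of commodity $i$ that $x$ sends through $\pi$. Let $\mu_\pi(\omega)$ be the total charged to line $\omega$ at relay $\pi$. The proportions of each commodity sum to 1, and each line has $\ell$ points, so

$$\sum_\pi\mu_\pi([\pi])=\frac{\ell|\Omega|}2,\qquad\sum_\pi\mu_\pi(\omega)\le\ell\quad\forall\omega\in\Omega. \tag{5}$$

Under $x$, the matrix $t^T$ puts a load of at least $\mu_\pi(T)$ on the exit arc of $\pi$. Hence the family

$$\mathcal F=\{T\subseteq\Omega:\ \mu_\pi(T)\le\rho\gamma\ \text{ for all }\pi\}$$

satisfies the assumptions of Lemma 6.1. Take $X$ and $L$ from that lemma, and apply (i) to each $\pi$ with the weights $\mu_\pi$. Together with (5) and (ii), this gives

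$$\frac{\ell|\Omega|}4\le\frac{\ell|\Omega|}2-\ell|X|\le\sum_\pi\mu_\pi([\pi]\setminus X)\le\rho\gamma\sum_\pi\bigl(1+L(\pi)\bigr)\le\frac{2|\Omega|}h\,\rho\,\Lambda(h,s).\qquad∎$$

## VII. WORST-CASE RATIOS

Throughout this section $k\ge2$, $K\ge1$ and $b=\ln 2K$.

**Theorem 7.1:** Let $m\ge4k$ and

$$\Phi=1+\min\left\{\sqrt k,\ \sqrt{k\ln m/b},\ k/b\right\}.$$

Then $\rho(k,m,K)=O(\Phi)$ and $\rho(k,m,K)=\Omega(\Phi/\ln^{3/2}k)$. The upper bound is attained by hyperplane partitions with at most $K$ cells. The lower bound holds even for networks with one sink.

*Proof:* Corollary 4.2 gives congestion $2\sqrt k$, which settles the upper bound for $K=1$. For $K\ge2$, Proposition 4.4 with $d=\lfloor\log_2K\rfloor$ gives $O(1+k/b)$. Proposition 4.6 with

$$R=\max\Bigl\{1,\ 2\sqrt{k\ln(mk+1)/\ln K}\Bigr\}$$

gives $O(1+\sqrt{k\ln m/b})$. Each of the three partitions has at most $K$ cells, and we take the best.

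For the lower bound put $s=\lceil32b\rceil$. If $32s>k$, then $\Phi=O(1)$ and the bound $\rho\ge1$ suffices. Otherwise set

$$h=\max\left\{1,\left\lfloor\min\Bigl\{s,\ \frac k{32s},\ \frac{\ln m}{\ln 2k}-1\Bigr\}\right\rfloor\right\},\qquad\ell=\left\lfloor\sqrt{\frac k{32hs}}\right\rfloor.$$

Then $1\le h\le s$ and $\ell\ge1$. The network of Section VI has at most $k$ commodities. It has at most $4k\le m$ arcs if $h=1$, and at most $(2k)^{h+1}\le m$ arcs if $h>1$. Since $h=\Omega(\min\{b,\,k/b,\,\ln m/\ln k\})$, we have

$$\ell h=\Omega\Bigl(\sqrt{kh/b}\Bigr)=\Omega\left(\min\Bigl\{\sqrt k,\ \frac kb,\ \sqrt{\frac{k\ln m}{b\ln k}}\Bigr\}\right). \tag{6}$$

Finally $\Lambda(h,s)=O(\ln k)$, and Proposition 6.4 applies. ∎

**Theorem 7.2:** If $b\le\sqrt k$, then $\rho(k,\infty,K)=\Omega(\sqrt k/\ln k)$. If $\delta>0$ and $b\ge k^{1/2+\delta}$, then $\rho(k,\infty,K)=\Theta(1+k/b)$, with constants depending only on $\delta$.

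*Proof:* Repeat the preceding proof without the terms containing $m$. The first claim follows from (6) and $\Lambda(h,s)=O(\ln k)$. For the second, $h\le k/(32s)$ gives $s/h\ge k^{2\delta}$, so $\Lambda(h,s)\le25+1/\delta$. The upper bound comes from Proposition 4.4. ∎

**Theorem 7.3:** For every integer $d\ge1$,

$$\tau(k,d)=\Theta\bigl(1+\min\{\sqrt k,\ k/d\}\bigr).$$

The same estimate holds for the ratio of cost to the dynamic optimum. The lower bound holds for all schemes that use $d$ measurements, in networks with $O(\sqrt k)$ nodes and $O(k)$ arcs.

*Proof:* The upper bound follows from Corollary 4.2 and Proposition 4.4. For the lower bound, take the network of Section V with $\nu=\lfloor\sqrt k\rfloor$ and $\rho=\min\{\nu/\sqrt{288},\ \nu^2/(96d)\}$. By Proposition 5.3, no scheme that uses $d$ measurements is $\rho$-cheap. ∎

**Corollary 7.4:** There are instances in which every partition by hyperplanes whose normal vectors span a space of dimension at most $\sqrt k$ has congestion and cost $\Omega(\sqrt k)$ times those of dynamic routing. This includes every partition by parallel hyperplanes.

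*Proof:* The values of $\lfloor\sqrt k\rfloor$ linear forms determine the cell, so Theorem 7.3 applies. ∎

**Corollary 7.5:** Consider networks with $n\ge4$ nodes and no parallel arcs, under either objective. With $K$ routings, the worst-case ratio to dynamic routing is $\Omega(1+n/\sqrt b)$ and $O(1+n\sqrt{\ln n/b})$. With $d\ge1$ tests it is $\Theta(1+\min\{n,n^2/d\})$.

*Proof:* For the upper bounds use Section IV with $k,m\le n^2$. For the lower bounds use Section V with $\nu=\lfloor n/2\rfloor-1$. The case of $d$ tests is as in Theorem 7.3. For $K$ routings choose $\rho$ so that $\nu^2/(288\rho^2)=\lceil4b\rceil$. Since $(4/3)^{4b}>K$, Proposition 5.2 excludes a $\rho$-cheap scheme. ∎

The last argument with $\nu=\lfloor\sqrt k\rfloor$ also gives $\rho(k,4k,K)=\Omega(\sqrt{k/b})$. Thus, when $m$ is polynomial in $k$, the gap in Theorem 7.1 is only $O(\sqrt{\ln k})$.

## VIII. CONCLUSIONS

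We have determined the worst-case value of partitioning a traffic demand polytope in a directed network. The answer is tight up to a constant factor in terms of the number of tests, and up to a factor $O(\ln^{3/2}k)$ in terms of the number of routings when $m\ge4k$.

The two resources behave differently. In networks of polynomial size, a ratio $\rho$ between a large constant and a small multiple of $\sqrt k$ can be reached with $\exp(O(k\ln k/\rho^2))$ cells, yet it may require $\Omega(k/\rho)$ tests on some matrices. In particular, the freedom to choose many directions, raised at the end of [8], is necessary for any asymptotic gain in the worst case.

The logarithmic gap in Theorem 7.1 remains open. Our results also concern worst-case guarantees only, and do not settle how to compute the best partition for a given instance.
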